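# Both Sides of the Bloom Identity: Sharp Bounds for Instrumented Difference-in-Differences with Dynamic Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Under one-sided compliance and absorbing treatment, the local average treatment effect on the treated ($LATT$) of an instrumented difference-in-differences (IDiD) design is a convex average of adoption-cohort effects. We ask what panel data reveal about each side of this Bloom-type identity when effects depend arbitrarily on the adoption date. Under a distributional form of parallel trends, we obtain all testable implications of the model, sharp bounds on the $LATT$ under two-sided noncompliance, and sharp bounds on each adoption-cohort effect under one-sided compliance. The bounds come from explicit backward recursions that trim conditional outcome distributions once per period. They allow continuous outcomes and covariates, and they are finite whenever outcomes have a mean. For continuous outcomes we also determine exactly which linear combinations of cohort effects are point identified. Finally, each bound is the best of a family of IDiD ratios with transformed outcomes, so cross-fitted doubly robust estimators give valid confidence limits.

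## 1 Introduction

Many policies encourage a treatment without imposing it. IDiD handles such settings by comparing trends in outcomes and in take-up between exposed and unexposed units. Miyaji (2026) defines the target $LATT(e,t)$, the period-$t$ effect on the compliers of exposure cohort $e$. Raaschou-Pedersen (2026) develops doubly robust estimators for it. His Proposition 10 also extends Bloom (1984): if treatment is absorbing and unexposed units never adopt it, then

$$
LATT(e,t)=\sum_{g\le t}ATT(g,t,e)\,P(G=g\mid G\le t,\ E=e). \tag{1}
$$

Here $G$ is the adoption date, $E$ is the exposure date, and $ATT(g,t,e)$ is the period-$t$ effect on the members of cohort $e$ who adopt at $g$.

Each side of (1) leaves something open. The terms on the right describe how effects vary with adoption timing. But timing is endogenous, and the simulation in Raaschou-Pedersen (2026) computes these terms from latent potential outcomes. The left side is identified under two-sided noncompliance by assuming that there is no carryover. With carryover, a unit whose adoption is merely brought forward enters the numerator of the IDiD ratio but not its denominator.

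This paper asks what can be learned about both sides when dynamic effects are unrestricted. The starting point is that a unit has the same outcome history with and without exposure until it adopts. The panel therefore reveals the stock of compliers along every untreated history and at every date. A complier who adopts at $g$ and is still a complier at $t$ must fit inside each intervening stock. These nested restrictions can be solved exactly.

**Contributions.** First, we characterize the testable content of the model (Proposition 1). Second, we give the identified sets for the $LATT$ and for each term in (1) (Propositions 2 and 3). Third, we prove a converse to (1), which lists all point-identified combinations of cohort effects (Proposition 4). Fourth, we obtain confidence limits from the existing doubly robust score (Propositions 5 and 6).

**Related literature.** First, the closest work studies a fixed instrument with take-up spread over time. Ferman and Tecchio (2025) show that period-specific IV ratios can have negative weights. They bound the effect on first-period compliers, which is $ATT(e,t,e)$ under one-sided compliance, given prior bounds on treatment effects. Angrist et al. (2026) obtain point identification by restricting compliance patterns or variation across calendar time. Han (2024) bounds dynamic effects on discrete outcomes by linear programming. Our bounds need none of these restrictions, cover every adoption cohort, and are sharp. Relative to Ferman and Tecchio, we do assume monotonicity at every date and independence of the whole outcome path.

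Second, one-step trimming is due to Horowitz and Manski (1995) and Lee (2009). Ilciukas (working paper) uses trimming to handle delayed take-up after failed fertility treatment. With one post-exposure period, our results reduce to those of Balke and Pearl (1997), Imbens and Rubin (1997) and Kitagawa (2015). Kwon and Roth (2024) give sharp implications for multivalued treatments, without the restriction that outcomes agree before adoption.

Third, our proofs draw on familiar ideas. Lemma 1 is an explicit instance of Strassen's (1965) coupling theorem. Its construction resembles those for random times with a given conditional survival process (Jeanblanc and Song, 2011; Li and Rutkowski, 2012). On a finite space, Lemma 3 is a greedy algorithm for a generalized polymatroid (Frank and Tardos, 1988). Cross-fitting a learned dual solution is the approach of Ji, Lei and Spector (2023); see also Semenova (2025).

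**Organization of the paper.** Section 2 treats identification and Section 3 inference. Section 4 gives two exact examples. Proofs are in the appendix.

**Notation.** We write $Q[f]=\int f\,dQ$, $x^{\pm}=\max(\pm x,0)$ and $x\wedge y=\min(x,y)$. If $S(y)$ is the mass that a finite measure on $\mathbb R$ puts above $y$, then $\mathfrak m(S)=-\int y\,dS(y)$ is its first moment. Relations between functions hold almost everywhere.

## 2 Identification

### 2.1 Setup

Fix an exposure cohort $e$ and a control group that stays unexposed through the last period used. The controls may be never exposed or not yet exposed. Let $R=1$ in the cohort and $R=0$ in the control group. We keep the units untreated at $e-1$ and relabel time so that $e-1$ is period $0$ and the last period is $T$. Covariates $X\in\mathbb R^k$ are predetermined.

Treatment is absorbing. Let $G^1,G^0\in\{1,\dots,T,\infty\}$ be a unit's adoption dates with and without exposure. Exposure affects outcomes only through adoption, and $Y_s(g)$ is the period-$s$ outcome under adoption at $g$. Put $\Delta Y_s(g)=Y_s(g)-Y_0$ and define the two potential paths

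$$
W^z=\big(X,\ G^z,\ \Delta Y_1(G^z),\dots,\Delta Y_T(G^z)\big),\qquad z=0,1 .
$$

We observe $R$, $Y_0$ and $W=W^R=(X,G,\Delta Y_1,\dots,\Delta Y_T)$. Dropping $e$ from the notation, the targets are

$$
\begin{aligned}
LATT_t&=E[Y_t(G^1)-Y_t(\infty)\mid R=1,\ G^1\le t<G^0],\\
ATT_{g,t}&=E[Y_t(g)-Y_t(\infty)\mid R=1,\ G^1=g].
\end{aligned}
$$

Units with $G^1\le t<G^0$ are the *period-$t$ compliers*.

### 2.2 Identifying assumptions

**Assumption 1 (No anticipation).** $Y_s(g)=Y_s(\infty)$ for $s<g$.

**Assumption 2 (Monotonicity).** $G^1\le G^0$.

**Assumption 3 (Distributional parallel trends).** $W^0$ is independent of $R$ given $X$.

**Assumption 4 (Overlap and moments).** $P(R=1)>0$, and $p(X)=P(R=1\mid X)\le 1-c$ for some $c>0$. Each observed $\Delta Y_s$ is integrable.

Assumption 4 concerns observables and is maintained throughout. A population is *compatible* if it satisfies Assumptions 1–3 and generates the observed law. The *identified set* of a parameter is its range over compatible populations.

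*Remark 1.* Assumption 3 is a path version of the condition on outcome changes in Callaway and Li (2019). It leaves outcome levels free to differ between groups. It holds if exposure is randomized given $X$, and in the third simulation design of Raaschou-Pedersen (2026).

Parallel trends in means would not suffice. Under one-sided compliance, take adoption cohorts $g,k\le t$ with overlapping covariates. Add $\lambda P(G=k\mid X,R=1)$ to the unobserved $Y_t(\infty)$ of cohort $g$, and subtract $\lambda P(G=g\mid X,R=1)$ from that of cohort $k$. The data and the conditional mean trends are unchanged, while $ATT_{g,t}$ ranges over $\mathbb R$ with $\lambda$.

### 2.3 Testable implications

Let $P_1$ be the law of $W$ in the exposed cohort. Let $P_0$ be its law among the controls, reweighted to the covariate distribution of the cohort:

$$
P_0[f]=E\Big[(1-R)\frac{p(X)}{1-p(X)}f(W)\Big]\Big/P(R=1).
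$$

In a compatible population, $P_z$ is the law of $W^z$ given $R=1$.

Let $\mu=(P_0+P_1)/2$, $f_z=dP_z/d\mu$, $d=f_1-f_0$ and $I_s=\mathbf 1\{G=s\}$. The history $\mathcal F_s$ is generated by $X$ and $(I_r,\Delta Y_r)_{r\le s}$. Write $\mu_s[\cdot]$ for conditional expectation under $\mu$ given $\mathcal F_s$. Two identified processes are used throughout:

$$
\kappa_s=\mu_s\big[-d\,\mathbf 1\{G>s\}\big],\qquad \iota_s=\mu_{s-1}\big[d^+I_s\big]. \tag{2}
$$

The *stock* $\kappa_s$ is the density of the untreated histories of period-$s$ compliers, and $\kappa_0=0$. The *inflow* $\iota_s$ counts exposed adopters at $s$ who cannot be matched to an identical unexposed path.

**Proposition 1 (Testable implications).** *A compatible population exists if and only if*

$$
\kappa_T\ge 0\qquad\text{and}\qquad \iota_s\le\mu_{s-1}[\kappa_s],\quad s=1,\dots,T. \tag{3}
$$

Proof in Appendix A.1.

In words, the compliers who must arrive at $s$ have to fit inside the stock at $s$, along every history. We assume (3) from now on.

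### 2.4 The LATT under two-sided noncompliance

Fix $t\le T$ and let $V=\Delta Y_t$. The complier share is the first stage

$$
\pi_t=P_1(G\le t)-P_0(G\le t)=\mu[\kappa_t].
$$

The compliers' mean untreated change is $\mu[V\kappa_t]/\pi_t$. What is unknown is which treated units of the cohort are still compliers at $t$.

For $s\le t$ define

$$
u_s=\mu_{s-1}[\kappa_t],\qquad \ell_s=\iota_s+\mu_{s-1}\big[d\,\mathbf 1\{s<G\le t\}\big].
$$

For each $y$, start from $A_{t+1}=B_{t+1}=0$ and compute, for $s=t,\dots,1$,

$$
\begin{aligned}
B_s(y)&=\max\Big\{\mu_{s-1}[B_{s+1}(y)],\ \ \ell_s-\mu_{s-1}\big[A_{s+1}(y)+d^+I_s\mathbf 1\{V>y\}\big]\Big\},\\
A_s(y)&=\min\Big\{\mu_{s-1}\big[A_{s+1}(y)+f_1I_s\mathbf 1\{V>y\}\big],\ \ u_s-B_s(y)\Big\}.
\end{aligned} \tag{4}
$$

Among period-$t$ compliers who adopt at $s$ or later, $A_s(y)$ bounds the mass with $V>y$ from above. Likewise $B_s(y)$ bounds the mass with $V\le y$ from below.

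**Proposition 2 (Sharp bounds on the LATT).** *Suppose $\pi_t>0$ and let $S(y)=\mu[A_1(y)]$. Every compatible population satisfies*

$$
P\big(G^1\le t<G^0,\ \Delta Y_t(G^1)>y\mid R=1\big)\le S(y),
$$

*and one compatible population attains equality for all $y$. The identified set of $LATT_t$ is $[-\tau^U(-V),\ \tau^U(V)]$, where*

$$
\tau^U(V)=\frac{\mathfrak m(S)-\mu[V\kappa_t]}{\pi_t}
$$

*and $\tau^U(-V)$ is computed with $-V$ in place of $V$.*

Proof in Appendix A.3.

*Remark 2.* The interval collapses to the IDiD ratio if $t=1$ or if compliance is one-sided. If every exposed unit adopts immediately, only the step $s=1$ is active, and (4) gives Lee bounds conditional on $X$. Outcomes observed after $t$ enter through $d^+$.

### 2.5 The terms of the Bloom-type identity

In this subsection and the next, compliance is one-sided: $P_0(G=\infty)=1$. Then

$$
\iota_s=\mu_{s-1}[f_1I_s],\qquad \mu_{s-1}[\kappa_s]=\kappa_{s-1}+\iota_s. \tag{5}
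$$

The treated outcomes of each adoption cohort are observed. What is unknown now is how the untreated paths are divided among the cohorts. Define

$$
U_t(y)=\kappa_t\mathbf 1\{V>y\},\qquad U_s(y)=\min\big\{\kappa_s,\ \mu_s[U_{s+1}(y)]\big\},\quad s<t. \tag{6}
$$

Each step averages a conditional distribution and keeps its upper part of mass $\kappa_s$.

**Proposition 3 (Sharp bounds on cohort effects).** *Let $g\le t$ with $P_1(G=g)>0$, and put*

$$
S_g(y)=\mu\big[\min\{\iota_g,\ \mu_{g-1}[U_g(y)]\}\big].
$$

*Every compatible population satisfies $P(G^1=g,\ \Delta Y_t(\infty)>y\mid R=1)\le S_g(y)$, and one attains equality for all $y$. The identified set of $ATT_{g,t}$ is $[\theta^L(V),\ -\theta^L(-V)]$, where*

$$
\theta^L(V)=\frac{P_1[VI_g]-\mathfrak m(S_g)}{P_1(G=g)}.
$$

Proof in Appendix A.3.

### 2.6 Aggregated effects

For constants $\lambda_{g,t}$, consider

$$
\Theta=\sum_{1\le g\le t\le T}\lambda_{g,t}\,P_1(G=g)\,ATT_{g,t},
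$$

where empty cohorts contribute zero. Call two dates $g<k$ *linked* if

$$
\mu\big(\iota_g\,\kappa_g\kappa_{g+1}\cdots\kappa_{k-1}\,\iota_k>0\big)>0 .
$$

This means that, along some histories, adoption occurs at both dates and the stock does not run empty between them.

**Proposition 4 (Aggregates and a converse to the Bloom-type identity).**

*(a) Suppose only one period $t$ receives weight, with weights $\lambda_1\ge\dots\ge\lambda_t$. Set $\lambda_{t+1}=0$. The smallest value of $\Theta$ over compatible populations is*

$$
\sum_{g\le t}\lambda_gP_1[VI_g]-\sum_{s\le t}(\lambda_s-\lambda_{s+1})\,\mathfrak m\big(\mu[U_s(\cdot)]\big).
$$

*The largest is minus the same expression computed for $-V$.*

*(b) Suppose that, under $P_0$, each $\Delta Y_s$ has an atomless conditional law given $\mathcal F_{s-1}$. Then $\Theta$ is point identified if and only if $\lambda_{g,t}=\lambda_{k,t}$ for every $t$ and all linked dates $g<k\le t$.*

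Proof in Appendix A.4.

*Remark 3.* Part (a) covers contrasts between early and late adopters, and the slope of $ATT_{g,t}$ in the duration $t-g$. By part (b), if all consecutive dates are linked, the averages in (1) span all point-identified combinations. If no dates are linked, every $ATT_{g,t}$ is point identified. Strong selection on untreated outcomes can produce the second case (Example 2).

## 3 Estimation and inference

The recursions involve density ratios of entire paths. We now express the bounds through ordinary IDiD ratios, so that errors in learning these objects do not invalidate inference.

### 3.1 Transformed outcomes and remainder terms

Given functions $\phi_1,\phi_0$ of the path, let

$$
\tau(\phi)=\frac{P_1[\phi_1]-P_0[\phi_0]}{P_1[D]-P_0[D]}.
$$

Here $D=\mathbf 1\{G\le t\}$ for $LATT_t$, and $D=I_g$ for $ATT_{g,t}$.

**The LATT.** Choose bounded measurable functions $a_0\ge\dots\ge a_t$ and $b_1\ge\dots\ge b_t$, where $a_s$ and $b_s$ depend only on $X$ and $(\Delta Y_r)_{r<s}$. Choose also a measurable set $M$ of paths. On $\{G>t\}$ set $\phi_1=\phi_0=V+b_t$. On $\{G=s\}$ with $s\le t$, set

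$$
\phi_1=\begin{cases}\max\{a_s,\ V+b_s\}&\text{on }M,\\ \max\{a_{s-1},\ V+b_s\}&\text{off }M,\end{cases}
\qquad \phi_0=\min\{\phi_1,\ a_{s-1}\}. \tag{7}
$$

**Cohort effects.** For $g-1\le s<t$, choose $\mu$-integrable, $\mathcal F_s$-measurable thresholds $\hat q_s$. Put $L_s=\max_{g-1\le r\le s}\hat q_r$ and $L_t=\max\{L_{t-1},V\}$, and set

$$
\phi_1=\phi_0=(V-L_{g-1})I_g+\sum_{s=g}^t(L_s-L_{s-1})\mathbf 1\{G>s\}. \tag{8}
$$

The ideal thresholds are the trimming points in Proposition 3, which may be infinite:

$$
q_s=\inf\{y:\mu_s[U_{s+1}(y)]\le\kappa_s\}\quad(g\le s<t),\qquad q_{g-1}=\inf\{y:\mu_{g-1}[U_g(y)]\le\iota_g\}.
$$

**Proposition 5 (Bounds as IDiD ratios).**

*(a) In the setting of Proposition 2, every pair (7) satisfies $\tau(\phi)\ge\tau^U(V)$. The infimum over these pairs equals $\tau^U(V)$, even with $M=\{f_1\ge f_0\}$ held fixed.*

*(b) In the setting of Proposition 3, every function (8) satisfies*

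$$
0\le\theta^L(V)-\tau(\phi)\le\frac{1}{P_1(G=g)}\sum_{s=g-1}^{t-1}P_0\Big[|V-\hat q_s|\,\mathbf 1\{V\text{ lies weakly between }q_s\text{ and }\hat q_s\}\Big].
$$

*The supremum of $\tau(\phi)$ equals $\theta^L(V)$. If the conditional density of $V$ given $\mathcal F_{t-1}$ under $P_0$ is at most $\bar f$, the sum is at most $(\bar f/2)\sum_s\|\hat q_s-q_s\|_{2,P_0}^2$.*

Proof in Appendix A.5.

The opposite endpoints are obtained by working with $-V$.

### 3.2 Cross-fitting

Split $n$ i.i.d. units into a fixed number $K$ of equal folds. Using only the data outside fold $k$, learn a pair $\hat\phi^k$ of the form (7) or (8). Define the transformed outcome $\tilde Y^k=R\hat\phi^k_1(W)+(1-R)\hat\phi^k_0(W)$.

Let $m^k(X)=E[\tilde Y^k\mid X,R=0]$, with $\hat\phi^k$ held fixed, and let $m_D(X)=E[D\mid X,R=0]$. Estimate $p$, $m^k$ and $m_D$ outside fold $k$ as well. With $\hat\omega=R-(1-R)\hat p/(1-\hat p)$, put

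$$
\hat\tau=\frac{P_n[\hat\omega(\tilde Y^k-\hat m)]}{P_n[\hat\omega(D-\hat m_D)]},\qquad
\hat\sigma^2=\frac{P_n\big[\hat\omega^2\{\tilde Y^k-\hat m-\hat\tau(D-\hat m_D)\}^2\big]}{P_n[\hat\omega(D-\hat m_D)]^2}.
$$

Here $P_n$ is the sample average, and each unit uses the functions learned outside its own fold. Apart from the normalization of the weights, $\hat\tau$ is the cross-fitted panel estimator of Raaschou-Pedersen (2026) applied to the transformed outcome.

**Proposition 6 (Confidence limits).** *Suppose $P_1[D]>P_0[D]$. In each fold, with norms in $L^2(P)$, suppose that:*

1. *$0\le\hat p\le1-c$, and $\|\tilde Y^k-\tilde Y\|=o_P(1)$ for some fixed square-integrable $\tilde Y$;*
2. *$\|\hat p-p\|$ and $\|\hat m-m^k\|+\|\hat m_D-m_D\|$ are $o_P(1)$, and their product is $o_P(n^{-1/2})$.*

*Let $\tau_n=K^{-1}\sum_k\tau(\hat\phi^k)$. Then $\sqrt n(\hat\tau-\tau_n)\to_d N(0,\sigma^2)$ and $\hat\sigma^2\to_P\sigma^2$ for some finite $\sigma^2$.*

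*Suppose also that $\sigma>0$, and let $z_{1-\alpha}$ be the standard normal quantile. Under (7), $\hat\tau+z_{1-\alpha}\hat\sigma/\sqrt n$ is an upper confidence limit for $\tau^U(V)$. Under (8), $\hat\tau-z_{1-\alpha}\hat\sigma/\sqrt n$ is a lower confidence limit for $\theta^L(V)$. Asymptotic coverage is at least $1-\alpha$, and it equals $1-\alpha$ if $\tau_n$ is within $o_P(n^{-1/2})$ of the endpoint.*

Proof in Appendix A.6.

*Remark 4.* The limit $\tilde Y$ need not be optimal, so a misspecified transformation only makes the confidence limit conservative. Under the density condition of Proposition 5(b), thresholds learned at rate $o_P(n^{-1/4})$ give exact asymptotic coverage of $\theta^L(V)$. These statements are for a fixed distribution.

## 4 Examples

Both examples have $T=t=2$ and no covariates.

**Example 1 (Fading effects).** Treatment raises every unit's outcome by $4$ in the adoption period and by $1$ afterwards. There are three types of unit.

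| Share | $(G^1,G^0)$ | Untreated changes |
|---|---|---|
| $1/4$ | $(1,2)$ | $(0,0)$ |
| $1/4$ | $(1,\infty)$ | $(0,0)$ |
| $1/2$ | $(2,2)$ | $(-\delta,8)$ or $(-\delta,-8)$, equally likely |

Here $\pi_2=1/4$ and $LATT_2=1$. The reduced form is $-1/2$, so the IDiD ratio is $-2$. In the exposed cohort, $V$ equals $1$, $12$ and $-4$ with probabilities $1/2$, $1/4$ and $1/4$. Trimming this distribution gives $[-4,12]$ for every $\delta$.

If $\delta=0$, Proposition 2 shows that this interval is sharp. If $\delta\ne0$, then $u_2=0$ on the history $\Delta Y_1=-\delta$, so no second-period adopter can be a complier. The identified set is then $\{1\}$. The pre-adoption outcome restores point identification although the IDiD ratio has the wrong sign.

**Example 2 (Adoption after a bad shock).** Compliance is one-sided and the two untreated changes are independent standard normals. An exposed unit adopts in the first period in which its untreated change is negative.

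Among units treated by period 2, the untreated value of $V$ has the standard normal density on $y<0$ and half that density on $y>0$. The first cohort has mass $1/2$. Trimming this distribution puts the cohort's counterfactual mean in approximately $[-0.80,\,0.24]$.

However, $\kappa_1=0$ when $\Delta Y_1>0$, and $\iota_2=0$ when $\Delta Y_1<0$. The two dates are not linked, so Proposition 4(b) shows that both $ATT_{1,2}$ and $ATT_{2,2}$ are point identified.

## 5 Conclusion

With dynamic effects, the information in an IDiD panel consists of nested restrictions on the stock of compliers. Solving them backward gives sharp bounds on both sides of the Bloom-type identity. It also shows when that identity exhausts what is point identified.

The results require panel data, absorbing treatment and distributional parallel trends. For aggregates across calendar periods, such as event studies by treatment duration, adding the cohort bounds is valid, but we have not shown that it is sharp.

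## References

Angrist, J. D., B. Ferman, C. Gao, P. Hull, O. Tecchio and R. W. Yeh (2026). Instrumental variables with time-varying exposure: Dynamic effects of revascularization on quality of life. arXiv:2501.01623.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Bloom, H. S. (1984). Accounting for no-shows in experimental evaluation designs. *Evaluation Review* 8.

Callaway, B. and T. Li (2019). Quantile treatment effects in difference in differences models with panel data. *Quantitative Economics* 10.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21.

Ferman, B. and O. Tecchio (2025). Dynamic LATEs with a static instrument. arXiv:2305.18114.

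Frank, A. and É. Tardos (1988). Generalized polymatroids and submodular flows. *Mathematical Programming* 42.

Han, S. (2024). Optimal dynamic treatment regimes and partial welfare ordering. *Journal of the American Statistical Association* 119.

Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Ilciukas, J. Parenthood timing and gender inequality. Working paper.

Imbens, G. W. and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64.

Jeanblanc, M. and S. Song (2011). Random times with given survival probability and their $\mathbb F$-martingale decomposition formula. *Stochastic Processes and their Applications* 121.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

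Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Kwon, S. and J. Roth (2024). Testing mechanisms. arXiv:2404.11739.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Li, L. and M. Rutkowski (2012). Random times and multiplicative systems. *Stochastic Processes and their Applications* 122.

Miyaji, S. (2026). Instrumented difference-in-differences with heterogeneous treatment effects. arXiv:2405.12083.

Raaschou-Pedersen, J. S. (2026). Doubly robust instrumented difference-in-differences. arXiv:2605.03699.

Semenova, V. (2025). Generalized Lee bounds. *Journal of Econometrics*.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## Appendix A: Proofs

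### A.1 Couplings

Call a pair of paths $(w^1,w^0)$ *admissible* if either

- $w^1=w^0$, or
- $G(w^1)<G(w^0)$ and the paths share $X$ and $\Delta Y_r$ for all $r<G(w^1)$.

A coupling is admissible if it is concentrated on such pairs. In a compatible population, the law of $(W^1,W^0)$ given $R=1$ is an admissible coupling of $(P_1,P_0)$.

Conversely, every admissible coupling arises in this way. Draw $(W^1,W^0)$ from it when $R=1$. When $R=0$, draw $W$ from its observed law and put $W^1=W^0=W$. Let $\Delta Y_s(\infty)$ be the $s$th outcome of $W^0$ for $s<G^0$, and zero afterwards. Put $\Delta Y_s(g)=\Delta Y_s(\infty)$ for $g\notin\{G^1,G^0\}$. Draw $Y_0$ from its observed conditional law given $(R,W)$. This population is compatible.

Under any admissible coupling $\gamma$, pairs with $G^1>s$ share their history through $s$. Hence, for $F\in\mathcal F_s$,

$$
\gamma(w^0\in F,\ G^1\le s<G^0)=P_0(F,\,G>s)-P_1(F,\,G>s)=\mu[\mathbf 1_F\kappa_s]. \tag{9}
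$$

**Lemma 1.** *Let $h_1\mu$ and $h_0\mu$ be finite measures of equal mass, and put $\delta=h_1-h_0$. They have an admissible coupling if and only if $\delta\le0$ on $\{G=\infty\}$ and*

$$
\mu_{s-1}\big[\delta\mathbf 1\{G>s\}+\delta^+I_s\big]\le0,\qquad s=1,\dots,T. \tag{10}
$$

*Proof.* For necessity, take $F\in\mathcal F_{s-1}$ and let $H=F\cap(\{G>s\}\cup\{G=s,\ \delta>0\})$. In an admissible pair, $w^1\in H$ implies $w^0\in H$. Thus $\mu[\delta\mathbf 1_H]\le0$, which gives (10). The same argument applies to any measurable $H\subset\{G=\infty\}$.

For sufficiency, put

$$
k_s=\mu_s[-\delta\mathbf 1\{G>s\}],\qquad i_s=\mu_{s-1}[\delta^+I_s],\qquad o_s=\mu_{s-1}[\delta^-I_s].
$$

Then $k_{s-1}=\mu_{s-1}[k_s]-i_s+o_s$, and (10) says that $i_s\le\mu_{s-1}[k_s]$. Let $\eta_s=i_s/\mu_{s-1}[k_s]\in[0,1]$, with $0/0=0$. Define

$$
\rho_T=\mathbf 1\{G=\infty\},\qquad \rho_{s-1}=(1-\eta_s)\rho_s+I_s .
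$$

Backward induction shows that $\rho_s$ is nonnegative, vanishes on $\{G\le s\}$, and satisfies $\mu_s[\delta^-\rho_s]=k_s$. Equal masses give $\mu[k_0]=0$, so $\delta^-\rho_0=0$. Telescoping gives $\sum_s\eta_s\rho_s=1-\rho_0$. Therefore

$$
\delta^-=\sum_{s=1}^T\delta^-\eta_s\rho_s,\qquad \delta^+=\sum_{s=1}^T\delta^+I_s .
$$

The $s$th summands live on $\{G>s\}$ and $\{G=s\}$ respectively. Both have conditional expectation $i_s$ given $\mathcal F_{s-1}$, so they induce the same measure on histories through $s-1$. Couple them by drawing a common history and then independent continuations. These pairs are admissible. Finally, place $(h_0\wedge h_1)\mu$ on the diagonal. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $h_z=f_z$. ∎

**Lemma 2.** *Assume (3). Densities below are taken with respect to $\mu$ and are not normalized.*

*(a) A function $x$ is the density of $w^1$ on $\{G^1\le t<G^0\}$ under some admissible coupling if and only if $0\le x\le f_1\mathbf 1\{G\le t\}$ and, for $s=1,\dots,t$,*

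$$
\mu_{s-1}[x\mathbf 1\{G\ge s\}]\le u_s,\qquad \mu_{s-1}\big[x\mathbf 1\{G>s\}+(x\wedge d^+)I_s\big]\ge\ell_s. \tag{11}
$$

*(b) Under one-sided compliance, $z$ is the density of $w^0$ on $\{G^1=g\}$ under some admissible coupling if and only if $z\ge0$, $\mu_{g-1}[z]=\iota_g$, and $\mu_s[z]\le\kappa_s$ for $g\le s\le T$.*

*(c) Under one-sided compliance, $(\zeta_g)_{g\le T}$ are these densities under a single admissible coupling if and only if $\zeta_g\ge0$, $\mu_{g-1}[\zeta_g]=\iota_g$, and $\sum_g\zeta_g=\kappa_T$.*

*Proof.* (a) Fix an admissible coupling and let $z$ be the density of $w^0$ on its period-$t$ compliers. It lives on $\{G>t\}$, and $\mu_t[z]=\kappa_t$ by (9).

For $0\le x\le f_1\mathbf 1\{G\le t\}$, consider the pairs $(x,z)$ and $(f_1-x,f_0-z)$. For $s\le t$, condition (10) for the first pair is the first inequality in (11). For the second pair it is the second inequality, because $(d-x)^+=d^+-x\wedge d^+$ and $\mu_{s-1}[d\mathbf 1\{G>t\}+z]=0$. The conditions for $s>t$ and on $\{G=\infty\}$ do not involve $x$.

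Split the fixed coupling into compliers and others, and apply Lemma 1 to each part. This proves necessity. It also shows that the conditions not involving $x$ hold.

Now let $x$ satisfy (11). Since $\mu_0[d]=0$, condition (3) at $s=1$ gives $d^-I_1=0$, and hence $\ell_1=u_1$. Then (11) forces $\mu[x]=\pi_t=\mu[z]$. Lemma 1 couples both pairs, and the sum of the two couplings is an admissible coupling of $(P_1,P_0)$. The first part consists of compliers and has mass $\pi_t$. By (9), the second part contains none.

(b) Either description implies $0\le z\le f_0$. Apply Lemma 1 to $(f_1I_g,z)$ and $(f_1(1-I_g),f_0-z)$. For the first pair, equal masses and (10) together are equivalent to $\mu_{g-1}[z]=\iota_g$. Given this, the conditions for the second pair are

- $\kappa_{s-1}\ge0$ for $s\le g$, which holds by (9);
- $\mu_{s-1}[z]\le\kappa_{s-1}$ for $s>g$;
- $z\le\kappa_T$.

(c) Pairs with $G^1=\infty$ are diagonal and use up $f_1\mathbf 1\{G=\infty\}$ of $f_0$, which leaves $\kappa_T$. With (b), this gives necessity. For sufficiency, couple each $f_1I_g$ with $\zeta_g$ through a common history up to $g-1$, and put the remainder on the diagonal. ∎

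### A.2 Nested trimming

Let $V$ be a real random variable on a probability space, $\mathcal H$ a $\sigma$-field, and $w\ge0$ an integrable weight. Let $F(y)$ be a regular version of $E[w\mathbf 1\{V>y\}\mid\mathcal H]$. For $\mathcal H$-measurable $r$ with $0\le r\le E[w\mid\mathcal H]$, put $q=\inf\{y:F(y)\le r\}$ and

$$
\mathrm{Top}(w,r)=w\Big(\mathbf 1\{V>q\}+\frac{r-F(q)}{F(q-)-F(q)}\mathbf 1\{V=q\}\Big),
$$

with $0/0=0$. This function lies between $0$ and $w$, is nondecreasing in $r$, and satisfies

$$
E[\mathrm{Top}(w,r)\mathbf 1\{V>y\}\mid\mathcal H]=r\wedge F(y),\qquad y\in[-\infty,\infty]. \tag{12}
$$

**Lemma 3.** *Take events $\Omega=\Omega_1\supset\dots\supset\Omega_{J+1}=\emptyset$, $\sigma$-fields $\mathcal H_1\subset\dots\subset\mathcal H_J$, $\mathcal H_j$-measurable bounds $\ell_j\le u_j\le\infty$, and an integrable $\bar x\ge0$. Call $x$ feasible if $0\le x\le\bar x$ and*

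$$
\ell_j\le E[x\mathbf 1_{\Omega_j}\mid\mathcal H_j]\le u_j\qquad\text{for all }j.
$$

*Suppose a feasible $x$ exists. Starting from $A_{J+1}=B_{J+1}=0$, define*

$$
\begin{aligned}
\bar A_j&=E\big[A_{j+1}+\bar x\,\mathbf 1_{\Omega_j\setminus\Omega_{j+1}}\mathbf 1\{V>y\}\mid\mathcal H_j\big],& \bar B_j&=E[B_{j+1}\mid\mathcal H_j],\\
A_j&=\min\{\bar A_j,\ u_j-\bar B_j\},& B_j&=\max\{\bar B_j,\ \ell_j-\bar A_j\}.
\end{aligned}
$$

*Then $E[x\mathbf 1\{V>y\}]\le E[A_1(y)]$ for every feasible $x$, and one feasible $x$ attains equality for all $y$.*

*Proof.* Let $x$ be feasible and $y\in[-\infty,\infty]$. We claim that

$$
E[x\mathbf 1_{\Omega_j}\mathbf 1\{V>y\}\mid\mathcal H_j]\le A_j,\qquad E[x\mathbf 1_{\Omega_j}\mathbf 1\{V\le y\}\mid\mathcal H_j]\ge B_j .
$$

If this holds at $j+1$, the first quantity is at most $\bar A_j$ and the second is at least $\bar B_j$. Their sum lies in $[\ell_j,u_j]$, which gives the claim at $j$. Taking $y=\pm\infty$ also gives

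$$
\bar B_j(\infty)\le u_j,\qquad \bar A_j(-\infty)\ge\ell_j. \tag{13}
$$

For attainment we construct functions $0\le v_j\le w_j\le\bar x\mathbf 1_{\Omega_j}$ with two properties:

1. $E[w_j\mathbf 1\{V>y\}\mid\mathcal H_j]=A_j(y)$ and $E[v_j\mathbf 1\{V\le y\}\mid\mathcal H_j]=B_j(y)$ for all $y$.
2. Every $x$ with $v_j\le x\mathbf 1_{\Omega_j}\le w_j$ satisfies constraints $j,\dots,J$.

Start from $v_{J+1}=w_{J+1}=0$. At step $j$, put $v=v_{j+1}$ and $w=w_{j+1}+\bar x\mathbf 1_{\Omega_j\setminus\Omega_{j+1}}$. Their conditional masses given $\mathcal H_j$ are $m=\bar B_j(\infty)$ and $M=\bar A_j(-\infty)$. By (13),

$$
0\le(\ell_j-m)^+\le (u_j\wedge M)-m\le M-m .
$$

We may therefore trim conditionally on $\mathcal H_j$ and set

$$
v_j=v+\mathrm{Top}\big(w-v,\ (\ell_j-m)^+\big),\qquad w_j=v+\mathrm{Top}\big(w-v,\ (u_j\wedge M)-m\big).
$$

Then $v\le v_j\le w_j\le w$, and the conditional masses of $v_j$ and $w_j$ are $\max(\ell_j,m)$ and $u_j\wedge M$. This gives property 2.

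The conditional mass of $v$ above $y$ is $m-\bar B_j$, so that of $w-v$ is $F=\bar A_j-m+\bar B_j\in[0,M-m]$. By (12),

$$
\begin{aligned}
E[w_j\mathbf 1\{V>y\}\mid\mathcal H_j]&=m-\bar B_j+\min\{u_j-m,\ F\}=A_j,\\
E[v_j\mathbf 1\{V\le y\}\mid\mathcal H_j]&=\bar B_j+(\ell_j-m-F)^+=B_j .
\end{aligned}
$$

This is property 1. The function $x=w_1$ is feasible and attains the bound. ∎

### A.3 Sharp bounds

**Proof of Proposition 2.** By (9), $LATT_t=(\mu[Vx]-\mu[V\kappa_t])/\pi_t$, where $x$ ranges over the set in Lemma 2(a).

Write $x=x'+x''$, where both parts vanish on $\{G>t\}$, $0\le x'\le d^+$ and $0\le x''\le f_0\wedge f_1$. Every such split has $x'\le x\wedge d^+$, and equality is possible. Thus (11) holds if and only if it holds for some split with $x'$ in place of $x\wedge d^+$.

Enlarge the path space by an independent fair coin. Represent a split by the function equal to $2x'$ on heads and $2x''$ on tails. Lemma 3 now applies with $J=2t$ and $\mathcal H_{2s-1}=\mathcal H_{2s}=\mathcal F_{s-1}$, using

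- $\Omega_{2s-1}=\{G\ge s\}$, with bounds $[0,u_s]$;
- $\Omega_{2s}=\{G>s\}\cup\{G=s,\text{ heads}\}$, with bounds $[\ell_s,\infty]$.

Step $2s$ adds the mass $d^+I_s$ and yields the first line of (4). Step $2s-1$ adds $(f_0\wedge f_1)I_s$ and yields the second line, since $d^++f_0\wedge f_1=f_1$. This proves the distributional bound and its attainment.

All feasible $x$ have mass $\pi_t$, so the maximum of $\mu[Vx]$ is $\mathfrak m(S)$. It is finite because $x\le f_1$. Using $-V$ gives the minimum. Mixtures of the two extremal couplings give every intermediate value. ∎

**Proof of Proposition 3.** We have $P_1(G=g)\,ATT_{g,t}=P_1[VI_g]-\mu[Vz]$, with $z$ as in Lemma 2(b). Apply Lemma 3 with $\bar x=\kappa_T$ and $\Omega_j=\Omega$ for $j\le J$. Use bounds $[\iota_g,\iota_g]$ at $\mathcal F_{g-1}$ and $[0,\kappa_s]$ at $\mathcal F_s$ for $g\le s\le T$.

Until the last step, the terms $B_j$ and $v_j$ vanish and the recursion is $U_s=\kappa_s\wedge\mu_s[U_{s+1}]$. For $s\ge t$, $V$ is $\mathcal F_s$-measurable, so (5) gives $U_s=\kappa_s\mathbf 1\{V>y\}$. The recursion therefore agrees with (6), and its last step gives $S_g$. The interval follows as in Proposition 2. ∎

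For later use we record the weights produced by this proof. By (5), they are

$$
z_T=\kappa_T,\qquad z_s=\mathrm{Top}(z_{s+1},\kappa_s)\ \text{ given }\mathcal F_s,\qquad z^*=\mathrm{Top}(z_g,\iota_g)\ \text{ given }\mathcal F_{g-1}. \tag{14}
$$

They satisfy $\mu_s[z_s]=\kappa_s$, and $\mu_s[z_s\mathbf 1\{V>y\}]=U_s(y)$ for $s\le t$. The weight $z^*$ attains $\theta^L(V)$.

### A.4 Aggregated effects

**Proof of Proposition 4.** With $(\zeta_g)$ as in Lemma 2(c),

$$
\Theta=\sum_{g\le t}\lambda_{g,t}\big(P_1[\Delta Y_tI_g]-\mu[\Delta Y_t\zeta_g]\big).
$$

Put $Z_s=\sum_{g\le s}\zeta_g$. By (9), $\mu_s[Z_s]=\kappa_s$.

(a) Since $Z_s\le Z_{s+1}$, backward induction gives $\mu_s[Z_s\mathbf 1\{V>y\}]\le U_s(y)$ for $s\le t$, with equality at $s=t$. The total masses agree, so $\mu[VZ_s]\le\mathfrak m(\mu[U_s(\cdot)])$, again with equality at $s=t$. Summation by parts gives the stated lower bound.

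To attain it, take $z_1\le\dots\le z_T$ from (14), put $z_0=0$, and let $\zeta_s=z_s-z_{s-1}$. By (5), $\mu_{s-1}[\zeta_s]=\iota_s$, so Lemma 2(c) applies. Here $Z_s=z_s$, and every inequality is an equality. The largest value follows by using $-V$.

(b) *Sufficiency.* Fix $t$ and consider the $\mathcal F_{t-1}$-measurable set of dates

$$
\Gamma=\{g\le t:\ \iota_g\kappa_g\cdots\kappa_{t-1}>0\}.
$$

By Lemma 2(b), $\zeta_g=0$ wherever $g\notin\Gamma$. Outside a null set, any two members of $\Gamma$ are linked. Thus $\lambda_{g,t}$ has a common value $\bar\lambda$ on $\Gamma$; put $\bar\lambda=0$ if $\Gamma$ is empty. Then

$$
\sum_{g\le t}\lambda_{g,t}\,\mu[\Delta Y_t\zeta_g]=\mu[\bar\lambda\,\Delta Y_tZ_t]=\mu[\bar\lambda\,\Delta Y_t\kappa_t],
$$

which is identified.

*Necessity.* Let $t$ be the last period at which the condition fails, with $g<k\le t$ linked and $\lambda_{g,t}\ne\lambda_{k,t}$. The contributions of later periods are identified by the sufficiency argument. The coupling constructed in Lemma 1 has

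$$
\zeta_s=\kappa_T\,\eta_s\prod_{r=s+1}^T(1-\eta_r),\qquad \eta_r=\frac{\iota_r}{\kappa_{r-1}+\iota_r}.
$$

Let $F=\{\iota_g\kappa_g\cdots\kappa_{k-1}\iota_k>0\}\in\mathcal F_{k-1}$. On $F$ we have $\eta_g>0$ and $\eta_r<1$ for $g<r\le k$, so $\zeta_k>0$ implies $\zeta_g>0$ there. Also $\mu[\zeta_k\mathbf 1_F]=\mu[\iota_k\mathbf 1_F]>0$. Hence $w=\zeta_g\wedge\zeta_k$ has positive mass.

Because $w\le f_0$, the conditional law of $\Delta Y_t$ given $\mathcal F_{t-1}$ under $w\mu$ is atomless. Let $m$ be a measurable median of this law, and put $\varepsilon=w\,\mathrm{sign}(\Delta Y_t-m)$. Then $\mu_{t-1}[\varepsilon]=0$. Replacing $(\zeta_g,\zeta_k)$ by $(\zeta_g+\varepsilon,\zeta_k-\varepsilon)$ therefore preserves the conditions of Lemma 2(c) and the contributions of all periods before $t$. It changes $\Theta$ by

$$
(\lambda_{k,t}-\lambda_{g,t})\,\mu\big[w\,|\Delta Y_t-m|\big]\ne0 .\qquad∎
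$$

### A.5 Transformed outcomes

**Proof of Proposition 5(a).** We first check that every admissible pair satisfies

$$
\phi_1(w^1)-\phi_0(w^0)\ge\{V(w^1)-V(w^0)\}\,\mathbf 1\{G^1\le t<G^0\}.
$$

There are four cases.

- If $w^1=w^0$, use $\phi_1\ge\phi_0$.
- If $G^1>t$, the histories agree through $t$ and the left side is zero.
- If $G^1=s<G^0=k\le t$, then $\phi_1(w^1)\ge a_s(w^0)\ge a_{k-1}(w^0)\ge\phi_0(w^0)$.
- If $G^1=s\le t<G^0$, then $\phi_1(w^1)\ge V(w^1)+b_s(w^0)\ge V(w^1)+b_t(w^0)$, while $\phi_0(w^0)=V(w^0)+b_t(w^0)$.

Integrating against the extremal coupling gives $\tau(\phi)\ge\tau^U(V)$.

For the converse we use Kantorovich duality (Villani, 2009, Theorem 5.10(i)). It states that, for a lower semicontinuous cost with values in $[0,\infty]$ on a product of Polish spaces, the minimal expected cost over couplings of $(P_1,P_0)$ equals the supremum of $P_1[\chi]+P_0[\chi_0]$. The supremum is over bounded continuous functions with $\chi(w^1)+\chi_0(w^0)$ at most the cost everywhere.

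Take the cost $|V(w^1)|-V(w^1)\mathbf 1\{G^1\le t<G^0\}$ on the closed set of admissible pairs, and $+\infty$ elsewhere. Write $\chi_1=|V|-\chi$. For each $\epsilon>0$ we obtain functions with

$$
\chi_1(w^1)-\chi_0(w^0)\ge V(w^1)\mathbf 1\{G^1\le t<G^0\}\quad\text{on admissible pairs} \tag{15}
$$

and $P_1[\chi_1]-P_0[\chi_0]\le\mathfrak m(S)+\epsilon$.

For a path $w$, consider the paths $w'$ that share $X$ and $(\Delta Y_r)_{r<s}$ with it. Let $a_s(w)$ be the supremum of $\chi_0(w')$ over those with $s<G(w')\le t$. Let $b_s(w)$ be the supremum over those with $G(w')>t$. Set $a_t=\inf\chi_0$. These functions are bounded, lower semicontinuous, and nonincreasing in $s$. Define $\phi$ by (7) with $M=\{f_1\ge f_0\}$.

On $\{G=s\}$ with $s\le t$, (15) and the definitions give $\chi_1\ge\max\{a_s,V+b_s\}$ and $\chi_0\le\chi_1\wedge a_{s-1}$. The map $r\mapsto f_1r-f_0(r\wedge a_{s-1})$ has slope $f_1-f_0$ below $a_{s-1}$ and slope $f_1$ above it. Over $r\ge\max\{a_s,V+b_s\}$ it is therefore minimized at $\phi_1$. Hence

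$$
f_1\chi_1-f_0\chi_0\ge f_1\phi_1-f_0\phi_0\qquad\text{on }\{G\le t\}.
$$

On $\{G>t\}$, integrate against any admissible coupling. Pairs with $G^1>t$ contribute a nonnegative amount by (15), and $\chi_0(w^0)\le b_t(w^0)$ for compliers. With (9), this gives

$$
\mu[(f_1\chi_1-f_0\chi_0)\mathbf 1\{G>t\}]\ge-\mu[b_t\kappa_t].
$$

The corresponding integral for $\phi$ equals $-\mu[(V+b_t)\kappa_t]$. Combining the two regions,

$$
P_1[\phi_1]-P_0[\phi_0]\le\mathfrak m(S)-\mu[V\kappa_t]+\epsilon .\qquad∎
$$

**Proof of Proposition 5(b).** By (2) and (5),

$$
P_1[\phi_1]-P_0[\phi_0]=P_1[VI_g]-\mu[\iota_gL_{g-1}]-\sum_{s=g}^t\mu[\kappa_s(L_s-L_{s-1})].
$$

Inside these integrals we may replace $\iota_g$ by $z^*$ and $\kappa_s$ by $z_s$, using (14). In this proof only, write $z_{g-1}=z^*$. Summation by parts gives

$$
P_1(G=g)\{\theta^L(V)-\tau(\phi)\}=\mu[z^*(L_t-V)]+\sum_{r=g-1}^{t-1}\mu[(z_{r+1}-z_r)(L_t-L_r)].
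$$

Every term on the right is nonnegative.

Where $z^*>0$, we have $V\ge q_s$ for $g-1\le s<t$, and $L_t-V=\max_s(\hat q_s-V)^+$. Where $z_{r+1}>z_r$, we have $V\le q_r$ and $V\ge q_s$ for $r<s<t$, and

$$
L_t-L_r\le(V-\hat q_r)^++\sum_{r<s<t}(\hat q_s-V)^+ .
$$

In both cases the factor multiplying the weight is at most $\sum_s|V-\hat q_s|\mathbf 1\{V\text{ lies weakly between }q_s\text{ and }\hat q_s\}$. The weights sum to $z_t\le f_0$, which proves the upper bound.

If $\hat q_s$ is $q_s$ clipped to $[-N,N]$, each summand is at most $P_0[(|V|-N)^+]$, which tends to zero as $N\to\infty$. For the last claim, the density bound passes from $\mathcal F_{t-1}$ to each $\mathcal F_s$ with $s<t$. Integrating $|y-\hat q_s|$ between the two thresholds then gives at most $\bar f(\hat q_s-q_s)^2/2$. ∎

### A.6 Cross-fitting

**Proof of Proposition 6.** We follow the argument of Chernozhukov et al. (2018). Put $J=P(R=1)(P_1[D]-P_0[D])$. Conditionally on the data outside fold $k$, iterated expectations give

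$$
E[\hat\omega(\tilde Y^k-\hat m)]=J\,\tau(\hat\phi^k)+E\Big[\frac{(p-\hat p)(m^k-\hat m)}{1-\hat p}\Big].
$$

The last term is $o_P(n^{-1/2})$ by the Cauchy–Schwarz inequality. In the same way, $E[\hat\omega(D-\hat m_D)]=J+o_P(n^{-1/2})$.

Let $\omega$ be $\hat\omega$ with $p$ in place of $\hat p$, and let $m=E[\tilde Y\mid X,R=0]$. Put $\psi_Y=\omega(\tilde Y-m)$ and $\psi_D=\omega(D-m_D)$. Overlap and Jensen's inequality give $\|m^k-m\|^2\le\|\tilde Y^k-\tilde Y\|^2/c$. The weights $\hat\omega$ are bounded and converge in $L^2(P)$. Hence the two estimated scores converge in $L^2(P)$, in probability, to $\psi_Y$ and $\psi_D$.

By the conditional Chebyshev inequality in each fold, the numerator and denominator of $\hat\tau$ equal

$$
J\tau_n+(P_n-P)[\psi_Y]+o_P(n^{-1/2})\qquad\text{and}\qquad J+(P_n-P)[\psi_D]+o_P(n^{-1/2}).
$$

Also $\tau_n\to_P\tau_\infty=E[\psi_Y]/J$. Therefore

$$
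\sqrt n(\hat\tau-\tau_n)=J^{-1}\sqrt n\,(P_n-P)[\psi_Y-\tau_\infty\psi_D]+o_P(1).
$$

The central limit theorem applies with $\sigma^2=E[(\psi_Y-\tau_\infty\psi_D)^2]/J^2$. The same $L^2$ convergence, with Markov's inequality and the law of large numbers, gives $\hat\sigma^2\to_P\sigma^2$.

By Proposition 5, every realization has $\tau_n\ge\tau^U(V)$ under (7) and $\tau_n\le\theta^L(V)$ under (8). The coverage statements follow. ∎
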